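# Shaky Capture: The Sample Complexity of Proportionally Fair Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportionally fair clustering asks for $k$ centers such that no $1/k$ fraction of a population would be more than $\rho$ times closer to some other center. We determine, for every $\rho$ and up to powers of $\log k$, how the sample complexity of this task depends on $k$ and on the number $m$ of candidate centers. For a fixed small slack in the coalition size there are three regimes. The rate is $k^2\log m$ at factors where a fair clustering can fail to exist, $k\log m$ at the remaining factors below $3$, and $k$ at factors $3$ and above. Our learners for the middle regime audit coalitions with noisy tests borrowed from differential privacy.

## 1 Introduction

Clustering is often used to choose a few representatives for many people: sites for clinics, prototypes for a recommender, or a short menu of models. A small average distance does not prevent a large and cohesive part of the population from being served badly. The representatives are also usually chosen from a sample, while the people who must be treated fairly are mostly outside it.

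Chen et al. (2019) formalized this concern as *proportionally fair clustering*. A set of $k$ centers is $\rho$-proportional if no coalition of mass $1/k$ can reduce every member's distance by a factor greater than $\rho$ by moving to one other candidate center. Their Greedy Capture algorithm always achieves $\rho=1+\sqrt2$. The smallest factor $\rho_0$ that can always be achieved lies in $[2,1+\sqrt2]$, and its value is unknown.

The statistical side of the problem is less understood. Chen et al. showed that with $O(k^3\varepsilon^{-2}\ln m)$ samples, proportionality on the sample transfers to the population if coalitions are required to be $1+\varepsilon$ times larger. Their proof is a union bound over all sets of $k$ centers, and a multiplicative Chernoff bound improves it to $O(k^2\varepsilon^{-2}\ln m)$. This still asks for $k\ln m$ samples *per cluster*. To our knowledge, it has remained open whether that many are needed, and whether the answer depends on $\rho$.

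We answer both questions. We require coalitions to have mass $(1+\varepsilon)/(k+1)$, so $\varepsilon=1/k$ is the original requirement with no slack. The table shows our bounds at constant confidence, for $m\ge k^2$ and $1/k\le\varepsilon\le\varepsilon_0$. The constant $\varepsilon_0$ and the omitted constant factors may depend on $\rho$. The quantity $\kappa=(\ln(2\varepsilon k)/\ln k)^2$ is at least $1/4$ when $\varepsilon\ge k^{-1/2}$, and is always $\Omega(1/\ln^2k)$.

| Factor | Lower bound | Upper bound |
|---|---|---|
| $1\le\rho<\rho_0$, a solution promised | $k^2\varepsilon^{-2}\ln m$ (Thm. 6) | $k^2\varepsilon^{-2}\ln m$ (Thm. 1) |
| $\rho_0\le\rho<1+\sqrt2$ | $\kappa\,k\varepsilon^{-2}\ln m$ (Thm. 7) | $k\varepsilon^{-3}\ln m\,\ln^3k$ (Thm. 4) |
| $1+\sqrt2\le\rho<3$ | $\kappa\,k\varepsilon^{-2}\ln m$ (Thm. 7) | $k\varepsilon^{-2}\ln m\,\ln k$ (Thm. 3) |
| $\rho\ge3$ | $\kappa\,k\varepsilon^{-2}\ln k$ (Thm. 7) | $k\varepsilon^{-2}\ln k$ (Thm. 5) |

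The bounds match up to powers of $\ln k$, apart from one factor of $1/\varepsilon$ in the second row. That row is empty if Greedy Capture has the optimal factor. Our contributions are as follows.

**1. We propose Shaky Capture, an efficient learner with sample complexity nearly linear in $k$.** Greedy Capture chooses each ball using the points left by earlier choices, so it queries its sample adaptively. Zhang, Hsu and Balakrishnan (2026) met the same difficulty in multi-group learning and reduced its cost by adding noise to each audit. We use their idea. In our setting each individual is captured only once, and adaptivity then costs only a logarithmic factor.

**2. We show that guaranteed existence implies a nearly linear rate.** A fractional variant of the audit detects where an arbitrary empirical solution has overfit, and a few extra centers repair it. This works for every $\rho\ge\rho_0$, although $\rho_0$ is unknown.

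**3. We locate both thresholds.** Below $\rho_0$, uniform convergence is optimal. At $\rho=3$ the dependence on $m$ disappears, and at every smaller factor it is unavoidable.

### 1.1 Related Work

**Proportional clustering.** Chen et al. (2019) proved $2\le\rho_0\le1+\sqrt2$, and Cookson, Deltl and Oh (2026) improved the lower bound. Micha and Shah (2020) showed that Greedy Capture achieves $\rho=2$ in Euclidean space, and gave a VC-based uniform convergence bound there. Our geometric arguments come from Chen et al. and from Micha and Shah. The statistical analysis is new.

**Proportionality from samples.** The closest statistical work is Kehne (2026), on justified representation in approval elections. This is the case of our problem in which $\rho<3$ and all distances from individuals to candidates are $1$ or $3$. With no slack, Kehne proves an upper bound of $\tilde O(k^4\log(m/\delta))$ and a lower bound of $\Omega(k^3)$ for inverse-polynomial $\delta$. He also shows that some dependence on $\log m$ is necessary. The thresholds at $\rho_0$ and $3$ have no counterpart in that special case. Our repair procedure resembles the iterated rounding of Jiang, Munagala and Wang (2020), which spends geometrically decreasing budgets on a shrinking set of unserved voters.

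**Noise for adaptive data analysis.** Dwork et al. (2015) and Bassily et al. (2016) showed that differential privacy implies generalization. Hardt (2017) applied this to leaderboards through the sparse vector technique, and Shaky Prepend (Zhang et al., 2026) applies it to audits of groups. Both pay for the square root of the number of updates. Our proof selects the first wrong answer, like the monitor argument of Bassily et al. It then compares expectations over an event determined by the transcript, as in Jung et al. (2020).

**Charging privacy to individuals.** Gupta et al. (2010) observed that the privacy cost of greedy covering need not grow with the number of rounds, because each element is covered once. Kaplan, Mansour and Stemmer (2021) developed a sparse vector technique on this principle, and Jones, Nguyen and Nguyen (2021) used private covering for clustering. The likelihood-ratio bound behind Theorem 2 is a version of the argument of Gupta et al.

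### 1.2 Paper Outline

Section 2 defines the problem and introduces the noisy audit. Section 3 presents the learners, and Section 4 gives the lower bounds. Proofs omitted from the text appear in Appendix A.

## 2 Background

### 2.1 Setting and Notation

A known pseudometric space with distance $d$ contains a set $\mathcal X$ of individuals and a set $\mathcal C$ of at most $m$ candidates. We observe i.i.d. points $x_1,\dots,x_n$ from an unknown distribution $P$ on $\mathcal X$. We write $Pf$ and $P_nf$ for the population and empirical means of $f$, and assume measurability throughout.

Let $B(c,r)=\{x:d(x,c)\le r\}$ and $d(x,W)=\min_{w\in W}d(x,w)$, with $d(x,\emptyset)=\infty$. For $\rho\ge1$ and $W\subseteq\mathcal C$, define the *deviators* to $c$ and the *violation* of $W$ by

$$D_c(W)=\{x:\rho\,d(x,c)<d(x,W)\},\qquad V_\rho(W)=\max_{c\in\mathcal C}P(D_c(W)).$$

Both can only shrink when $W$ or $\rho$ grows.

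We assume $m\ge k\ge2$, $1/k\le\varepsilon\le1$ and $0<\delta\le1/2$, and set

$$\tau=\frac{1+\varepsilon}{k+1}.$$

A learner *succeeds* if it returns $W$ with $|W|\le k$ and $V_\rho(W)<\tau$.

**Definition 1 (Sample complexity).** The distribution $P$ is *realizable* if some $W$ with $|W|\le k$ has $V_\rho(W)\le1/(k+1)$. Let $n_\rho(k,m,\varepsilon)$ be the least $n$ such that, on every space with at most $m$ candidates, some learner with $n$ samples succeeds with probability at least $3/4$ for every realizable $P$.

**Definition 2 (Universal factor).** The factor $\rho$ is *universal* if every distribution on every finite space is realizable, for every $k\ge1$.

A finite counterexample involves finitely many strict inequalities, so it remains a counterexample at a slightly larger factor. The universal factors therefore form a closed interval $[\rho_0,\infty)$. Claim 1 of Chen et al. (2019) gives $\rho_0\ge2$, and Greedy Capture gives $\rho_0\le1+\sqrt2$ (see Remark 2).

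### 2.2 Uniform Convergence Result

We use three standard facts.

- **(F1) Chernoff bounds.** Let $f$ take values in $[0,1]$ and let $0<t\le1$. If $Pf\le\mu$, then $\Pr[P_nf\ge(1+t)\mu]\le e^{-nt^2\mu/3}$. If $Pf\ge\mu$, then $\Pr[P_nf\le(1-t)\mu]\le e^{-nt^2\mu/2}$.
- **(F2) Lower tails (Maurer, 2003).** If $f\ge0$ and $t>0$, then $\Pr[Pf-P_nf\ge t]\le\exp(-nt^2/(2Pf^2))$.
- **(F3) Nets (Blumer et al., 1989).** For a class of VC dimension $v$ and $\omega\le1/2$, a sample of size $O(\omega^{-1}(v\ln(1/\omega)+\ln(1/\delta)))$ meets every set of mass at least $\omega$ in the class, with probability at least $1-\delta$.

Our baseline is the argument of Chen et al. with (F1) in place of Hoeffding's inequality.

**Theorem 1.** *Let $\rho\ge1$ and let $P$ be realizable. With $O(k\varepsilon^{-2}(k\ln m+\ln(1/\delta)))$ samples, a minimizer of the empirical violation over sets of at most $k$ centers succeeds with probability at least $1-\delta$.*

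### 2.3 Noisy Threshold Tests

An *auditor* submits tests $\phi_1,\dots,\phi_M:\mathcal X\to[0,1]$ and receives answers $y_t\in\{0,1\}$, meaning reject or accept. Each test is a fixed function of the earlier answers. The auditor is *budgeted* if, for every sequence of answers,

$$\phi_t(x)+\sum_{t'<t}y_{t'}\phi_{t'}(x)\le1\qquad\text{for all }t\text{ and }x.\tag{1}$$

> **Algorithm 1: Noisy Audit**
>
> **Input:** a sample of size $n$, a level $\theta\in(0,1]$, a slack $\gamma\in(0,1]$, and a confidence parameter $\delta$.
>
> 1. Set $\zeta=\delta\theta\gamma/48$, $A=2\ln(e/\zeta)$ and $\eta=\gamma/(48A)$.
> 2. For each test $\phi_t$, draw an independent standard logistic variable $\xi_t$. Accept if $P_n\phi_t+\xi_t/(\eta n)\ge(1+\gamma/2)\theta$, and reject otherwise.

**Theorem 2.** *Suppose the auditor is budgeted and $n\ge384A\ln(2M/\zeta)/(\theta\gamma^2)$. With probability at least $1-\delta$, every accepted test has $P\phi_t>\theta$ and every rejected test has $P\phi_t<(1+\gamma)\theta$.*

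**Remark 1.** As many as about $1/\theta$ tests may be accepted. The sample size nevertheless matches the usual bound for $M$ nonadaptive tests, up to logarithmic factors in $1/(\delta\theta\gamma)$.

## 3 Shaky Capture: Algorithm and Guarantees

The algorithm scans balls from small to large. It opens the center of a ball when the noisy audit reports that the ball holds enough uncaptured mass. A small pilot sample makes the list of balls finite. Put $\omega=\varepsilon/(4(k+1))$.

> **Algorithm 2: Shaky Capture**
>
> **Input:** a pilot sample $z_1,\dots,z_{n_0}$ and an independent audit sample.
>
> 1. List the balls $B(c,d(z_i,c))$, for $c\in\mathcal C$ and $i\le n_0$, by nondecreasing radius.
> 2. Start Algorithm 1 on the audit sample with $\theta=1/(k+1)$, $\gamma=\varepsilon/2$ and confidence parameter $\delta/2$. Set $W=U=\emptyset$.
> 3. For each listed ball $B(c,r)$, submit the indicator of $B(c,r)\setminus U$. If it is accepted, add $c$ to $W$ and replace $U$ by $U\cup B(c,r)$.
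> 4. Return $W$.

In Euclidean space, with $\mathcal X=\mathcal C=\mathbb R^q$, step 1 instead lists the minimum enclosing balls of all nonempty sets of at most $q+1$ pilot points.

**Theorem 3.** *For $\rho\ge1+\sqrt2$, Algorithm 2 runs in polynomial time and succeeds with probability at least $1-\delta$ using*

$$O\!\left(\frac{k}{\varepsilon^2}\,\ln\frac m\delta\,\ln\frac k\delta\right)$$

*samples. In $\mathbb R^q$ with $\rho=2$, given $O(kq\varepsilon^{-2}\ln^2(qk/\delta))$ samples, its output has $|W|\le k$ and $P(D_c(W))<\tau$ for all $c$, with probability at least $1-\delta$.*

*Proof.* **Covering all balls.** Call a list of balls an *$\omega$-cover* if, for every ball $B(c,r)$ of mass at least $\omega$, the list contains a ball $B'$ of radius at most $r$ with $P(B(c,r)\setminus B')<\omega$.

**Lemma 1 (Cover).** *The list in step 1 is an $\omega$-cover with probability at least $1-\delta/2$ for some $n_0=O(\omega^{-1}\ln(m/\delta))$. In $\mathbb R^q$ the same holds for some $n_0=O(\omega^{-1}q\ln(k/\delta))$.*

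**Accuracy of the audit.** Condition on the pilot sample. Each tested set is disjoint from all sets accepted before it, so (1) holds. By Theorem 2, with probability at least $1-\delta/2$, accepted sets have mass greater than $1/(k+1)$ and rejected sets have mass less than $\tau-2\omega$. The accepted sets are disjoint, so $|W|\le k$.

**Bounding the violation.** The remaining step is deterministic.

**Lemma 2 (Geometry).** *Suppose the list is an $\omega$-cover and every rejected set has mass less than $\tau-2\omega$. Then $P(D_c(W))<\tau$ for all $c$ when $\rho=1+\sqrt2$. In $\mathbb R^q$ the same holds for $\rho=2$.*

The sample sizes follow from Theorem 2 with $M=mn_0$, or with $M\le n_0^{q+1}$ in $\mathbb R^q$. Each test takes $O(n)$ distance evaluations. ∎

**Remark 2.** On a finite space with $P$ known, list every ball $B(c,d(x,c))$ and accept exactly the sets of mass greater than $1/(k+1)$. This is a version of Greedy Capture. The proof of Lemma 2 then applies for every $\varepsilon>0$, which shows that $1+\sqrt2$ is universal.

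### 3.1 A Fractional Variant for Every Universal Factor

Below $1+\sqrt2$ we have no greedy procedure to stabilize. We assume only that solutions exist, and find one on the sample by exhaustive search.

**Theorem 4.** *For every $\rho\ge\rho_0$, there is a learner that succeeds with probability at least $1-\delta$ using*

$$O\!\left(\frac{k}{\varepsilon^3}\,\ln\frac m\delta\,\ln^3\frac k\delta\right)$$

*samples.*

The empirical solution may overlook some coalitions. We audit it on fresh data. Whenever a coalition is too heavy, we set aside a small fraction of each member's weight. Setting aside much weight would expose more overfitting than a choice of $k$ centers can produce. The following lemma makes this precise.

**Lemma 3 (One round).** *Let $\rho\ge\rho_0$, and let $u:\mathcal X\to[0,1]$ be a known function with $Pu\le\mu\le1$. Let $0<\theta\le\min\{\mu,1/2\}$ and $\beta\in(0,1]$, and let $1/\gamma$ be a positive integer. From*

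$$O\!\left(\frac1\theta\Big(\frac1{\gamma^3}+\frac1{\gamma\beta}\Big)\ln\frac m{\delta\theta\gamma}\,\ln\frac1{\delta\theta\gamma}\right)$$

*samples one can compute $W\subseteq\mathcal C$ and a function $0\le u'\le u$ such that, with probability at least $1-\delta$,*

$$|W|\le\frac{(1+\gamma)\mu}{\theta},\qquad Pu'\le\beta\mu,\qquad\max_cP\big[(u-u')\mathbf 1_{D_c(W)}\big]\le(1+\gamma)^2\theta.$$

To prove Theorem 4, we apply the lemma once to the whole population, spending most of the centers. We then apply it repeatedly to the weight that was set aside, halving that weight each time.

### 3.2 Factors of Three and Above

At $\rho=3$ it suffices to know one radius for each candidate, and no noise is needed. Let $\widehat R(c)$ be the least $r$ with $P_n(B(c,r))>1/(k+1)$. Scan the candidates by nondecreasing $\widehat R$. Open $c$ if $B(c,\widehat R(c))$ shares no sample point with the ball of a center already opened.

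**Theorem 5.** *For $\rho\ge3$, this learner succeeds with probability at least $1-\delta$ whenever*

$$n\ge\frac{18(k+1)}{\varepsilon^2}\ln\frac{2(k+1)}{\varepsilon\delta}.$$

The link between such radii and the factor $3$ comes from Lemma 1 of Chen et al. (2019). We avoid estimating all $m$ radii by giving each individual a single witness.

*Proof.* The opened balls hold disjoint parts of the sample, so $|W|\le k$. The ball of an unopened candidate meets an opened ball of no larger radius. Hence $d(c,W)\le2\widehat R(c)$ for all $c$.

Let $\tau'=(1+\varepsilon/2)/(k+1)$, and let $R(c)$ be the least $r$ with $P(B(c,r))\ge\tau'$. For each $x$, fix a candidate $c_x$ that minimizes $\max\{d(x,c),R(c)\}$. This choice does not depend on the sample.

Call $x$ *unlucky* if $\widehat R(c_x)>R(c_x)$. Since $1/(k+1)\le(1-\varepsilon/3)\tau'$, (F1) shows that a fixed $x$ is unlucky with probability at most

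$$e^{-n\varepsilon^2/(18(k+1))}\le\delta(\tau-\tau').$$

By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ the unlucky individuals have mass less than $\tau-\tau'$.

For every other $x$ and every $c$,

$$d(x,W)\le d(x,c_x)+2R(c_x)\le3\max\{d(x,c),R(c)\}.$$

Such an $x$ can deviate to $c$ only if $d(x,c)<R(c)$. This open ball has mass at most $\tau'$, so $V_3(W)<\tau$. ∎

## 4 Lower Bounds

Both bounds below hold for randomized learners with unlimited computation.

### 4.1 Below the Existence Threshold

**Theorem 6.** *For every $1\le\rho<\rho_0$ there are $c_\rho,\varepsilon_0>0$ such that, for $1/k\le\varepsilon\le\varepsilon_0$ and $m\ge k^2$,*

$$n_\rho(k,m,\varepsilon)\ge c_\rho\,\frac{k^2\ln m}{\varepsilon^2}.$$

Any counterexample to existence is a population that needs more centers than its mass pays for. Copies of it can use up all $k$ centers and leave mass to spare. We use the spare mass for one more coalition, which can be served only through the choice of centers inside the copies. The learner must then recover $\Omega(k\ln m)$ bits from an $O(1/k)$ fraction of its sample.

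### 4.2 Above the Existence Threshold

**Theorem 7.** *There are absolute constants $c_0,\varepsilon_0>0$ such that, for $1/k\le\varepsilon\le\varepsilon_0$, $m\ge k^2$ and $\kappa=(\ln(2\varepsilon k)/\ln k)^2$,*

$$n_\rho(k,m,\varepsilon)\ge c_0\kappa\,\frac{k\ln m}{\varepsilon^2}\quad\text{if }\rho_0\le\rho<3,\qquad n_\rho(k,m,\varepsilon)\ge c_0\kappa\,\frac{k\ln k}{\varepsilon^2}\quad\text{if }\rho\ge3.$$

In particular, for $\rho<3$ no sample size depending only on $k$ and $\varepsilon$ suffices in all metric spaces. The factor $3$ in Theorem 5 cannot be lowered.

## 5 Conclusion

The sample complexity of proportional clustering changes at two factors: the existence threshold $\rho_0$ and the factor $3$. Between them, noisy audits save a factor of nearly $k$ over uniform convergence at fixed slack. We leave two gaps.

**Dependence on the slack.** For $\rho_0\le\rho<1+\sqrt2$, we do not know whether the correct dependence is $\varepsilon^{-2}$, $\varepsilon^{-3}$, or something between. With no slack, this leaves a gap between $k^3$ and $k^4$ in that range.

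**Logarithmic factors.** The first row of our table is tight up to constants, and so is the last when $\varepsilon\ge k^{-1/2}$. We do not know whether the factor $\ln k$ in Theorem 3 is necessary.

## A Missing Proofs

### A.1 Missing Proofs in Section 2

**Proof of Theorem 1.** Let $\tau'=(1+\varepsilon/2)/(k+1)$, and fix a set $W^*$ that witnesses realizability. By (F1), its empirical violation is below $\tau'$, except with probability $me^{-n\varepsilon^2/(12(k+1))}$.

For each of the at most $(m+1)^k$ sets $W$ with $|W|\le k$ and $V_\rho(W)\ge\tau$, fix a candidate $c$ with $P(D_c(W))\ge\tau$. Since $\tau'\le(1-\varepsilon/4)\tau$, we have $P_n(D_c(W))>\tau'$ except with probability $e^{-n\varepsilon^2\tau/32}$. A union bound completes the proof. ∎

**Proof of Theorem 2.**

*Step 1: the effect of one point.* Let $Y$ be the sequence of answers. Let $Y'$ be the sequence obtained when the term $\phi_t(x_1)$ is omitted from every empirical sum, with all parameters unchanged. Then $Y'$ is independent of $x_1$.

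Fix the sample and a sequence of answers $y$, which determines the tests. Without $x_1$, test $t$ is accepted with probability

$$p_t=\frac{e^{a_t}}{1+e^{a_t}},\qquad a_t=\eta\Big(\sum_{i\ge2}\phi_t(x_i)-n(1+\gamma/2)\theta\Big).$$

Including $x_1$ adds $\eta\phi_t(x_1)$ to $a_t$. This multiplies the acceptance probability by a factor in $[1,e^{\eta\phi_t(x_1)}]$. It multiplies the rejection probability by

$$\frac1{1+p_t(e^{\eta\phi_t(x_1)}-1)}\in\big[e^{-2\eta p_t\phi_t(x_1)},\,1\big].$$

Put $Z=\sum_tp_t\phi_t(x_1)$. Multiplying over $t$ and using (1) gives

$$e^{-2\eta Z}\le\frac{\Pr[Y=y\mid x_1,\dots,x_n]}{\Pr[Y'=y\mid x_1,\dots,x_n]}\le e^\eta.\tag{2}$$

Now consider the run that produces $Y'$. For $a\in[0,1]$ we have $1-p_t(1-e^{-a})\le e^{-p_ta/2}$. Conditionally on the sample, the process

$$\exp\Big(\sum_{t'\le t}(p_{t'}/2-Y'_{t'})\,\phi_{t'}(x_1)\Big)$$

is therefore a supermartingale. By (1), $\mathbb Ee^{Z/2}\le e$, so $\Pr[Z>A]\le e^{1-A/2}=\zeta$ in this run. Together with (2), this shows that every $f(x,y)$ with values in $[0,1]$ satisfies

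$$\mathbb Ef(x_1,Y)\le e^\eta\,\mathbb Ef(x_1,Y'),\qquad\mathbb Ef(x_1,Y')\le e^{2\eta A}\,\mathbb Ef(x_1,Y)+\zeta.\tag{3}$$

*Step 2: generalization in expectation.* Write $f_y=f(\cdot,y)$, and apply (3) both to $f$ and to $\bar f(x,y)=Pf_y$. By independence, these two functions have the same expectation at $(x_1,Y')$. By symmetry of the sample, $\mathbb Ef(x_1,Y)=\mathbb EP_nf_Y$. Since $e^{\eta+2\eta A}\le e^{\gamma/16}\le1+\gamma/8$ and $e^\eta\le2$, we obtain

$$\mathbb EPf_Y\le(1+\tfrac\gamma8)\,\mathbb EP_nf_Y+2\zeta,\qquad\mathbb EP_nf_Y\le(1+\tfrac\gamma8)\,\mathbb EPf_Y+2\zeta.\tag{4}$$

*Step 3: the first wrong answer.* Except with probability $2Me^{-\eta n\theta\gamma/8}\le\zeta$, all noise terms satisfy $|\xi_t|/(\eta n)\le\theta\gamma/8$. In that case rejected tests have $P_n\phi_t\le(1+5\gamma/8)\theta$, and accepted tests have $P_n\phi_t\ge(1+3\gamma/8)\theta$.

Let $f_y$ be the first rejected test with $P\phi_t\ge(1+\gamma)\theta$, or zero if there is none. This is a function of $y$ alone. Let $\pi_1$ be the probability that such a test exists. By (4),

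$$(1+\gamma)\theta\pi_1\le(1+\tfrac\gamma8)\big((1+\tfrac{5\gamma}8)\theta\pi_1+\zeta\big)+2\zeta\le(1+\tfrac{7\gamma}8)\theta\pi_1+4\zeta.$$

Thus $\pi_1\le32\zeta/(\theta\gamma)$.

Next let $f_y$ be the first accepted test with $P\phi_t\le\theta$, or zero if there is none. Let $\pi_2$ be the probability that such a test exists. By (4),

$$(1+\tfrac{3\gamma}8)\theta(\pi_2-\zeta)\le(1+\tfrac\gamma8)\theta\pi_2+2\zeta.$$

Thus $\pi_2\le16\zeta/(\theta\gamma)$, and $\pi_1+\pi_2\le\delta$. ∎

### A.2 Missing Proofs in Section 3

**Proof of Lemma 1.** For a fixed $c$, the sets $\{x:d(x,c)\in I\}$ with $I$ an interval have VC dimension at most $2$. Apply (F3) to each $c$ with confidence parameter $\delta/(2m)$. A ball $B(c,r)$ of mass at least $\omega$ then contains a pilot point. Let $r'$ be the largest distance from $c$ to such a point. The set $B(c,r)\setminus B(c,r')$ contains no pilot point, so its mass is less than $\omega$.

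In $\mathbb R^q$, apply (F3) to balls and differences of two balls, a class of VC dimension $O(q)$. Let $B'$ be the minimum enclosing ball of the pilot points in $B(c,r)$. Its radius is at most $r$. It is determined by at most $q+1$ of those points, so it is listed. Again, $B(c,r)\setminus B'$ contains no pilot point. ∎

**Proof of Lemma 2.** We first show that

$$\text{if }S\subseteq B(c,r)\text{ and }P(S)\ge\tau-\omega,\text{ then }d(x,W)\le r\text{ for some }x\in S.\tag{5}$$

The cover contains a ball $B'$ of radius at most $r$ with $P(S\cap B')>\tau-2\omega$. If its test was accepted, any point of $S\cap B'$ will do. Otherwise the part of $B'$ outside $U$ had mass less than $\tau-2\omega$ when it was tested. Some point of $S\cap B'$ then lies in an earlier accepted ball, whose radius is also at most $r$. This proves (5), and in particular $W\ne\emptyset$.

Let $\rho=1+\sqrt2$, so that $\rho=2+1/\rho$, and suppose $P(D_c(W))\ge\tau$. Let $r$ be the least radius with $P(D_c(W)\cap B(c,r))\ge\tau-\omega$. The deviators at distance less than $r$ from $c$ have mass at most $\tau-\omega$, so some deviator $x'$ has $d(x',c)\ge r$. By (5), some deviator $x$ has $d(x,W)\le r$, and hence $d(x,c)<r/\rho$. Then

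$$d(x',W)\le d(x',c)+d(c,x)+d(x,W)\le(2+1/\rho)\,d(x',c)=\rho\,d(x',c).$$

This contradicts $x'\in D_c(W)$.

In $\mathbb R^q$ with $\rho=2$, let $w\in W$ be nearest to $c$, and put $r=\frac23\|w-c\|$. Every deviator $x$ satisfies $2\|x-c\|<\|x-w\|$, so it lies in $B(c+(c-w)/3,\,r)$. It also satisfies

$$d(x,W)>2\|x-c\|\quad\text{and}\quad d(x,W)\ge\|w-c\|-\|x-c\|,$$

which together give $d(x,W)>r$. By (5), $P(D_c(W))<\tau$. ∎

**Proof of Lemma 3.** We use two independent samples. Below, $n$ and $P_n$ refer to the first.

*Solving on the first sample.* Let $k'=\lfloor P_nu/\theta\rfloor$. If $k'=0$, take $W=\emptyset$. Otherwise apply universality, with $k'$ centers, to the distribution that gives $x_i$ weight proportional to $u(x_i)$. In either case $|W|\le k'$ and, writing $D_c=D_c(W)$,

$$P_n[u\mathbf 1_{D_c}]\le\frac{P_nu}{k'+1}<\theta\qquad\text{for all }c.\tag{6}$$

If $n\ge3\ln(3/\delta)/(\gamma^2\theta)$, then (F1) gives $k'\le(1+\gamma)\mu/\theta$ except with probability $\delta/3$.

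*Auditing on the second sample.* Put $H=1/\gamma$. Maintain a counter $g:\mathcal X\to\{0,\dots,H\}$, initially zero. Run Algorithm 1 with level $\gamma(1+\gamma)\theta$, slack $\gamma$ and confidence parameter $\delta/3$. For each candidate $c$, repeat the following $H$ times: submit

$$\phi=\gamma\,u\,(1-\gamma g)\,\mathbf 1_{D_c},$$

and on acceptance replace $g$ by $\min\{g+\mathbf 1_{D_c},H\}$. At the end, return $W$ and $u'=\gamma gu$.

Each test is at most $\gamma$. Once $H$ accepted tests have been nonzero at $x$, all later tests vanish there. Thus (1) holds, and Theorem 2 applies with $M\le mH$ and a sample of the stated size. Assume its conclusion from now on.

If some test for $c$ is rejected, then $P[u(1-\gamma g)\mathbf 1_{D_c}]<(1+\gamma)^2\theta$ at that time, and also afterwards. If all $H$ tests for $c$ are accepted, then $1-\gamma g=0$ on $D_c$. This proves the third claim of the lemma.

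*Bounding the weight set aside.* Suppose $J$ tests are accepted, for candidates $c_1,\dots,c_J$. The final counter is $g=\min\{H,\sum_j\mathbf 1_{D_{c_j}}\}$. The accepted tests sum to $\gamma u\,(g-\gamma g(g-1)/2)$. The audit guarantee and (6) give

$$P\big[u\,(g-\gamma g(g-1)/2)\big]\ge(1+\gamma)J\theta\ge(1+\gamma)P_n[ug].$$

With $\Gamma=P[ug^2]$, it follows that $\Gamma\ge J\theta$ and

$$P[ug]-P_n[ug]\ge\frac\gamma{1+\gamma}\,P\Big[u\,\frac{g(g+1)}2\Big]\ge\frac{\gamma\Gamma}4.\tag{7}$$

If $Pu'>\beta\mu$, then also $J\ge1$ and $\Gamma>\beta\mu/\gamma$.

We rule this out by a union bound over the first sample. The function $g$ is determined by $W$ and $(c_1,\dots,c_J)$. Fix any such choice with $|W|\le2\mu/\theta$ and $\Gamma\ge\max\{J\theta,\beta\mu/\gamma\}$. Since $P[(ug)^2]\le\Gamma$, (F2) bounds the probability of (7) by

$$e^{-n\gamma^2\Gamma/32}\le e^{-n\gamma^2J\theta/64}\,e^{-n\gamma\beta\mu/64}.$$

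The sum over all choices is at most

$$(m+1)^{2\mu/\theta}\,e^{-n\gamma\beta\mu/64}\sum_{J\ge1}\big(me^{-n\gamma^2\theta/64}\big)^J.$$

Because $\mu\ge\theta$, this is at most $\delta/3$ once

$$n\ge\frac{64}\theta\max\Big\{\frac{\ln(2m)}{\gamma^2},\ \frac{2\ln(m+1)+\ln(3/\delta)}{\gamma\beta}\Big\}.$$

The three failure probabilities sum to at most $\delta$. ∎

**Proof of Theorem 4.** Let $L=\lceil\log_2(k+1)\rceil$. Each application of Lemma 3 uses fresh samples and confidence parameter $\delta/(L+1)$.

In round $0$, take $u_0=1$, $\mu_0=1$ and

$$\theta_0=\frac{1+\varepsilon/2}{k+1},\qquad\gamma_0=\frac1{\lceil16/\varepsilon\rceil},\qquad\beta_0=\frac{\varepsilon^2}{400L}.$$

This produces $W_0$ and $u_1$.

Put $\theta_*=\varepsilon/(20L(k+1))$ and $\mu_i=2^{1-i}\beta_0$ for $i\ge1$. While $\mu_i\ge\theta_*$, apply the lemma to $u_i$ with $\mu=\mu_i$, $\theta=\theta_*$, $\gamma=1$ and $\beta=1/2$. This produces $W_i$ and $u_{i+1}$. Since $\beta_0/\theta_*=\varepsilon(k+1)/20$, there are at most $L$ such rounds. Return $W=\bigcup_iW_i$.

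With probability at least $1-\delta$, every round satisfies the lemma. Then

$$|W|\le\frac{1+\gamma_0}{\theta_0}+\frac{4\beta_0}{\theta_*}\le\Big(1-\frac\varepsilon4+\frac\varepsilon5\Big)(k+1)<k+1.$$

The functions $u_i-u_{i+1}$ and the final weight sum to $1$, and the final weight has mean less than $\theta_*$. Since $D_c(W)\subseteq D_c(W_i)$ for every $i$,

$$P(D_c(W))<(1+\gamma_0)^2\theta_0+(4L+1)\theta_*\le\frac{1+3\varepsilon/4}{k+1}+\frac{\varepsilon/4}{k+1}=\tau.$$

Round $0$ uses $O(kL\varepsilon^{-3}\ln(m/\delta)\ln(k/\delta))$ samples. The other rounds together use $O(kL^2\varepsilon^{-1}\ln(m/\delta)\ln(k/\delta))$. ∎

### A.3 Missing Proofs in Section 4

In both proofs, taking $\varepsilon_0$ small also makes $k\ge1/\varepsilon$ large. We use the bound $\ln\frac{1+\Delta}{1-\Delta}\le3\Delta$ for $0<\Delta\le1/2$.

**Proof of Theorem 6.**

*The gadget.* Since $\rho$ is not universal, some finite instance $(\mathcal X_0,\mathcal C_0,d_0,P_0)$ is not realizable with some number $k_0$ of centers. Regard $\mathcal X_0$ and $\mathcal C_0$ as disjoint. Adding a small constant to all distances between distinct points preserves every strict preference for a deviation. After doing so and rescaling, we may assume $0<d_0(x,c)\le1$ for all $x$ and $c$.

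Let $\psi(j)$ be the least violation achievable in this instance with at most $j$ centers. Then $\psi(k_0)>1/(k_0+1)$ and $\psi(|\mathcal C_0|)=0$. Let $s$ be the least integer with $\psi(s)<\psi(k_0)$. Put $a=\psi(s-1)=\psi(k_0)$ and $b=\psi(s)$. Then

$$b<a,\qquad as>1.$$

These quantities depend only on $\rho$.

*The space.* Let $J=\lfloor(k-1)/s\rfloor$ and $r=k-Js\in[1,s]$. For an integer $h\ge1$, take the shortest-path metric of the following graph.

- For each $j\le J$ there is a copy of the gadget. It has individuals $(j,x)$ for $x\in\mathcal X_0$, and candidates $(j,c,z)$ for $c\in\mathcal C_0$ and labels $z\in[2s]^h$. An edge of length $d_0(x,c)$ joins $(j,x)$ to $(j,c,z)$.
- There are further individuals $(j,i,\ell)$, called *cells*, for $j\le J$, $i\le h$ and $\ell\le2s$. An edge of length $\rho$ joins $(j,i,\ell)$ to $(j,c,z)$ exactly when $z_i=\ell$.
- A candidate $c^*$ is joined to every cell by an edge of length $1$.
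- There are $r$ *outposts*, each both an individual and a candidate, joined to $c^*$ by edges of length $\rho+2$.

Within a copy, distances from gadget individuals to candidates agree with $d_0$. Gadget individuals are at distance greater than $\rho$ from all other candidates. A cell is at distance $1$ from $c^*$, at distance $\rho$ from adjacent gadget candidates, and at distance greater than $\rho$ from every other candidate.

There are at most $k(|\mathcal C_0|+1)(2s)^h$ candidates. Since $m\ge k^2$, we can keep this number at most $m$ with $h=\Omega_\rho(\ln m)$.

*The distributions.* For each $(j,i)$, split its $2s$ cells into $s$ pairs. This gives $N=Jhs$ pairs. Denote the cells of pair $p$ by $(p,+1)$ and $(p,-1)$. Let

$$\Delta=2\varepsilon,\qquad G=\frac2{(1-\Delta)(k+1)}\le\frac4{k+1}.$$

For $v\in\{\pm1\}^N$, the distribution $P_v$ gives cell $(p,\sigma)$ mass $\frac G{2N}(1+\Delta\sigma v_p)$. Each copy has mass $\tau/a$, distributed as $P_0$. The outposts share the remaining mass equally. The copies have total mass at most $(1+\varepsilon)/(as)$, so for small $\varepsilon_0$ every outpost has mass at least $\tau$.

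*Realizability.* Let $W^*$ contain the outposts and an optimal set of $s$ centers in each copy. Choose the labels of these centers so that they are adjacent to exactly the heavier cells. Then $|W^*|=k$. The deviators to $c^*$ are the lighter cells, whose mass is $G(1-\Delta)/2=1/(k+1)$.

Now consider a candidate in copy $j$. It attracts mass at most $\tau b/a$ from the gadget individuals of that copy, and none from those of other copies. Cells with index $j'\ne j$ are at distance at least $\rho+2$ from it and at most $\rho+2$ from $W^*$, so they do not deviate. Its deviators therefore have mass at most $\tau b/a+G/J$. For small $\varepsilon_0$ this is at most $1/(k+1)$. Thus every $P_v$ is realizable.

*What success requires.* A successful $W$ contains every outpost. It also has at least $s$ centers in each copy, since otherwise mass at least $a\cdot\tau/a=\tau$ deviates within that copy. This accounts for all $k$ centers. Hence $c^*\notin W$, and at most $N$ cells are adjacent to $W$. All other cells deviate to $c^*$.

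For any output $W$, let $\hat v_p\in\{-1,0,1\}$ be the sum of those $\sigma$ for which $(p,\sigma)$ is adjacent to a gadget candidate in $W$. Put $T=\frac1N\sum_p\hat v_pv_p$. If $W$ succeeds, then

$$\frac{1+\Delta/2}{k+1}=\tau>P_v(D_{c^*}(W))\ge\frac G2(1-\Delta T)=\frac{1-\Delta T}{(1-\Delta)(k+1)}.$$

This forces $T>1/2$.

*Information.* We finish with Assouad's argument. Draw $v$ uniformly. Two distributions that differ only in $v_p$ have KL divergence at most $3G\Delta^2/N$. By Pinsker's inequality,

$$\mathbb E[\hat v_pv_p]\le\sqrt{3nG\Delta^2/(2N)}.$$

If $n\le N/(600G\Delta^2)$, then $\mathbb ET\le1/20$. Markov's inequality for $1+T$ gives $\Pr[T>1/2]\le0.7<3/4$. Finally, $N/(G\Delta^2)=\Omega_\rho(k^2\varepsilon^{-2}\ln m)$. ∎

**Proof of Theorem 7.**

*The space.* Let $K$ be the least even integer with $K\ge(1+20\varepsilon)k$. Since $\varepsilon k\ge1$, we have $K\le(1+22\varepsilon)k\le2k$. The individuals are cells $(i,\ell)\in[h]\times[K]$, arranged in $h$ columns. The candidates are the vectors $c\in[K]^h$, and $c$ *covers* $(i,\ell)$ if $c_i=\ell$.

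- For $\rho<3$, take $h=\lfloor\ln m/\ln K\rfloor\ge\ln m/(4\ln k)$. A candidate is at distance $1$ from the cells it covers and $3$ from the other cells. All other distinct pairs are at distance $2$.
- For $\rho\ge3$, take $h=1$. Identify each candidate with the cell it covers, and use the discrete metric.

In both cases, a cell that is covered by $c$ and not by $W$ deviates to $c$. Every distribution is realizable because $\rho\ge\rho_0$.

*The distributions.* Pair the cells within each column, and put $\Delta=50\varepsilon$. Independently in each pair, make one uniformly random cell *heavy*, with mass $(1+\Delta)/(hK)$. Give the other cell mass $(1-\Delta)/(hK)$.

Any $W$ with $|W|\le k$ leaves at least $20\varepsilon k$ cells uncovered in every column. Call a column *safe* if none of its uncovered cells is heavy. Suppose at most a quarter of the columns are safe. Choose a candidate that covers an uncovered cell in each column, heavy whenever possible. Its deviators have mass at least

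$$\frac{1+\Delta/2}K\ge\frac{1+25\varepsilon}{(1+22\varepsilon)k}\ge\tau.$$

It therefore suffices to show that each column is safe with probability at most $1/8$. Markov's inequality then shows that the learner fails with probability at least $1/2$.

*Few pairs are revealed.* The likelihood factorizes over pairs, so their orientations are independent given the sample. If the cells of a pair are observed $N_+$ and $N_-$ times, its posterior log-odds are

$$O=(N_+-N_-)\ln\frac{1+\Delta}{1-\Delta}.$$

Let $\Lambda=\ln(2\varepsilon k)\in[\ln2,\ln k]$, and call the pair *revealed* if $|O|>\Lambda$. Suppose that

$$\nu:=\frac{18n\Delta^2}{hK}\le\frac{\Lambda^2}{32\ln k}.\tag{8}$$

Given the distribution, $O$ is a sum of $n$ independent terms bounded in absolute value by $3\Delta$. Its variance is at most $\nu$, and $|\mathbb EO|\le\nu/3\le\Lambda/2$. Bernstein's inequality gives

$$\Pr[|O|>\Lambda]\le2\exp\Big(-\frac{\Lambda^2}{8\nu+8\Delta\Lambda}\Big)\le2\exp\Big(-\min\Big\{2\ln k,\ \frac{\ln2}{800\varepsilon}\Big\}\Big)\le\frac\varepsilon{16}$$

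for small $\varepsilon_0$. A column has at most $k$ pairs, so it has more than $\varepsilon k$ revealed pairs with probability at most $1/16$.

*Few columns are safe.* Condition on the sample and the learner's randomness, which fix $W$. Consider a column with at most $\varepsilon k$ revealed pairs. Its uncovered cells meet at least $10\varepsilon k$ pairs, of which at least $9\varepsilon k$ are unrevealed. Choose one uncovered cell from each of these. The chosen cells are heavy independently, each with probability at least

$$\frac1{1+e^\Lambda}\ge\frac1{3\varepsilon k}.$$

The column is thus safe with conditional probability at most $e^{-3}$. Overall it is safe with probability at most $1/16+e^{-3}<1/8$.

The learner therefore fails with probability at least $1/2$ whenever (8) holds, which gives

$$n_\rho(k,m,\varepsilon)=\Omega\!\left(\frac{hk\Lambda^2}{\varepsilon^2\ln k}\right).$$

Substituting the two values of $h$ proves both bounds. ∎
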